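# EXACT MINIMAX KULLBACK–LEIBLER LOSS AND A GOOD–TURING DENSITY ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the asymptotic minimax Kullback–Leibler loss, including its constant, over Hölder balls of densities which may vanish, for every smoothness and dimension. Two settings are treated. In the first the densities live on a cube, and the Hölder radius is large enough and, in dimension two or more, avoids a countable set. In the second they lie under a radially decreasing envelope with at least integrable power decay, and the class contains a compactly supported density with Hölder seminorm below the radius. The constant is given by a variational problem for Poisson processes with stationary random intensity. One explicit estimator, which applies the Good–Turing formula to local patterns of counts, attains it without knowing the smoothness, the radius or the envelope. Up to a vanishing fraction of the minimax loss, it also matches every local translation-equivariant rule whose window has the critical order, even a rule chosen with knowledge of the density. Under power-law envelopes, no nonnegative kernel estimator with nonrandom kernel and window attains the constant.

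*Key words and phrases.* Adaptive estimation, empirical Bayes, exact constant, Good–Turing estimator, Kullback–Leibler loss.

## 1. Introduction and discussion

Hall [11] showed that the Kullback–Leibler loss of a kernel estimator can be governed by the region where the data are sparse. This paper determines how well any estimator can do in that region, and constructs one which does so. The present section describes the problem, the constant and the estimator.

**1.1. Kullback–Leibler loss and sparse data.** Let $X_1,\dots,X_n$ be a sample from a density $f$ on $\Omega$, where $\Omega$ is $[-\frac12,\frac12]^d$ or $\mathbb R^d$. Put
$$\ell(u,v)=u\log(u/v)-u+v,\qquad L(f,\tilde f)=\int_\Omega \ell(f,\tilde f).$$
If $\tilde f$ is a density, then $L$ is Kullback–Leibler loss. Otherwise, normalising $\tilde f$ does not increase $L$. The function $\ell$ is homogeneous of degree one and convex in $v$, and
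$$\frac{(u-v)^2}{2\max(u,v)}\le \ell(u,v)\le\frac{(u-v)^2}{v},\qquad \ell(u,v+c)\le\ell(u,v)+c\quad(c\ge0).\tag{1.1}$$
If $U\ge0$ is bounded, $U^*=E(U\mid\mathcal G)$ and $Y\ge0$ is $\mathcal G$-measurable, then
$$E\ell(U,Y)=E\ell(U,U^*)+E\ell(U^*,Y).\tag{1.2}$$

Suppose $d=1$ and $f(x)\sim cx^{-\alpha}$ as $x\to\infty$. For a suitably thick-tailed kernel with window $h$, Theorem 3.2 of [11] shows that this tail contributes asymptotically
$$(nh)^{-1+1/\alpha}\int_0^\infty E\ell\{cv^{-\alpha},Z(v)\}\,dv\tag{1.3}$$
to expected loss. Here $Z(v)$ is the kernel estimate computed from a Poisson process of intensity $cv^{-\alpha}$. The loss thus arises where a window holds a bounded number of observations, and no normal approximation applies there. We ask what replaces (1.3) when all estimators are allowed, and only smoothness and an upper bound on the tails are assumed.

Write $\beta=r+\sigma$, with $r\ge0$ an integer and $0<\sigma\le1$. Fix any norm on arrays of $r$th derivatives, and put
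$$[f]=\sup_{x\ne y}\frac{\|D^rf(x)-D^rf(y)\|}{|x-y|^\sigma},$$
the supremum being over the domain of $f$. For densities with $[f]\le H$, the *critical window* and *critical level* are
$$h=(nH)^{-1/(\beta+d)},\qquad t=(nh^d)^{-1}=Hh^\beta.\tag{1.4}$$
In units of $h$ the sample has intensity $f/t$, whose seminorm is at most one.

**1.2. The constant.** Call a function $\lambda$ *admissible* if $\lambda\ge0$ and $[\lambda]\le1$. Let $\Lambda$ be a bounded stationary random field on $\mathbb R^d$ with admissible paths. Given $\Lambda$, let $N$ be a Poisson process with intensity $\Lambda$. Define
$$\psi(\Lambda)=E\ell\big[\Lambda(0),E\{\Lambda(0)\mid N\}\big],\qquad \Psi(a)=\sup_{\Lambda\le a}\psi(\Lambda),\qquad \Psi(\infty)=\lim_{a\to\infty}\Psi(a).$$
The function $\Psi$ is nondecreasing, and depends only on $d$, $\beta$ and the chosen norm. We shall see that
$$0<\Psi(a)\le\min(a,C)\qquad(a>0).\tag{1.5}$$

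**1.3. The estimator.** Put $m=\lceil n/\log n\rceil$ and $n_1=n-2m$, for $n$ large. Reserve the last $m$ observations, and call them $Y_1,\dots,Y_m$. Draw a Poisson variable $n^*$ with mean $n_1$, and use the first $n^*$ observations for training. If $n^*>n-m$, simply report the density proportional to $(1+|x|)^{-d-1}$.

Take $\theta=(w,J,M,k,T,s,q)\in\{1,\dots,n\}^7$, with $w=1$ when $\Omega$ is the cube. Cut $W=[-w/2,w/2]^d$ into $J^d$ equal cubes, called *zones*. Cut each zone into $M^d$ *blocks*, and each block into $k^d$ *cells*. The *pattern* of a block is its vector $\nu$ of training counts, one for each cell. Let $\Phi(\nu)$ be the number of blocks in the same zone with pattern $\nu$, and let $e_j$ be the $j$th unit vector.

If a block with pattern $\nu$ holds at most $T$ points, estimate the intensity on its $j$th cell by
$$\frac{(\nu_j+1)\{\Phi(\nu+e_j)+1\}}{\Phi(\nu)\,|\text{cell}|}.\tag{1.6}$$
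This is the Good–Turing formula, with patterns in place of frequencies.

If a block $Q$ holds a configuration $\xi$ of more than $T$ points, use instead
$$\tilde\lambda(x;\xi)=\frac{I(\xi+x)}{I(\xi)},\qquad I(\xi)=\int_{\mathcal C}\exp\Big(-\int_Qp\Big)\prod_{y\in\xi}p(y)\,dp.\tag{1.7}$$
Here $\mathcal C$ is the cone of polynomials of degree less than $s$ which are nonnegative on $Q$, and $dp$ is Lebesgue measure on their coefficients. The notation $\xi+x$ means that the point $x$ is added. For $s=1$, (1.7) is Laplace's add-one rule.

Divide the estimated intensity by $n_1$, extend it to $\Omega\setminus W$ by $\varphi(x)=w/(q|x|^{d+1})$, and normalise. This gives a density $f_\theta$. Finally, combine these densities according to their likelihood on the reserved data:
$$\hat f=\frac1{m+1}\sum_{j=0}^m\frac{\sum_\theta f_\theta\prod_{i\le j}f_\theta(Y_i)}{\sum_\theta\prod_{i\le j}f_\theta(Y_i)}.\tag{1.8}$$
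Averaging over $n^*$ removes the randomisation without increasing expected loss. For a class $\mathcal F$ of densities, put
$$l_n^*=\inf_{\tilde f}\sup_{f\in\mathcal F}EL(f,\tilde f),\qquad \hat l_n=\sup_{f\in\mathcal F}EL(f,\hat f),$$
where the infimum is over all estimators.

**1.4. Conclusions.** For the class $\{[f]\le H,\ f\le g\}$ on $\mathbb R^d$, under conditions (3.1) and (3.2) below, we prove that
$$\hat l_n\sim l_n^*\sim t\int\Psi\{g(x)/t\}\,dx.$$
In particular, for $d=1$ and $g(x)=c|x|^{-\alpha}$, each tail contributes
$$(nh)^{-1+1/\alpha}\int_0^\infty\Psi(cv^{-\alpha})\,dv.$$
Thus the order of (1.3), taken at the critical window, cannot be improved by any estimator over this class. The best constant is attained by (1.8), although no class of densities and no least favourable prior enters its construction. Nonnegative kernel estimators with nonrandom kernels and windows miss that constant.

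The results have limits. We have no closed form for $\Psi$ and no rate for the remainders, and we make no claim that (1.8) is cheap to compute. The worst densities have oscillating tails, whereas (1.3) concerns one density with a regular tail.

**1.5. Related work.** Birgé [3] showed that small values of a smooth density slow the rate of estimation in Hellinger distance. The critical level appears in the pointwise theory of Patschkowski and Rohde [15], and Goldenshluger and Lepski [8] describe the effect of tails on $L^p$ rates. For Kullback–Leibler loss, entropy methods give orders of magnitude [17, 20], and recent work on finite dictionaries dispenses with bounded density ratios [4]. These results do not identify constants.

Exact constants are known for squared error over ellipsoids [7], where linear estimators suffice, and for uniform error over Hölder balls [12]. We know of no published exact constant, or estimator attaining one, for Kullback–Leibler loss over the classes treated here.

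Several ideas are borrowed. Expressing a minimax constant as a least favourable Bayes risk follows Donoho and Johnstone [6]. The closest precedent for our result is Zhang's [21] exactly adaptive empirical Bayes estimator for Besov bodies in Gaussian noise. There the constraint is symmetric in the coefficients at each resolution level, whereas a Hölder constraint ties neighbouring values together. Formula (1.6) is due to Turing and Good [9] and to Robbins [16], and our comparison with an oracle follows Orlitsky and Suresh [14]. Counting local patterns is the basis of universal denoising [18]. Rule (1.8) is the progressive mixture [2, 19]. The flat prior in (1.7) recalls Cover's universal portfolio [5], and identity (2.6) is known in information theory [1, 10].

Section 2 treats compact support and contains the main lemmas. Section 3 treats unbounded support.

## 2. Densities with compact support

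In this section $\mathcal F$ is the set of densities on $\Omega=[-\frac12,\frac12]^d$ with $[f]\le H$. The symbol $C$ denotes a generic constant. Unless we say otherwise, it depends only on the class under study.

**2.1. Minimax loss.** A density has unit mass, so it cannot be small everywhere. Put
$$v(H)=\inf_{f\in\mathcal F}|\{f>0\}|,$$
where $|\cdot|$ applied to a set is its volume. The function $v$ is nonincreasing, and $v(H)<1$ for large $H$.

**THEOREM 2.1.** *For all $d\ge1$, $\beta>0$ and $H>0$,*
$$\{1-v(H-)\}\Psi(\infty)\le\liminf\frac{l_n^*}{t}\le\limsup\frac{\hat l_n}{t}\le\{1-v(H)\}\Psi(\infty).$$
*If $v(H)<1$ and $v$ is continuous at $H$, then*
$$\hat l_n\sim l_n^*\sim\{1-v(H)\}\Psi(\infty)H^{d/(\beta+d)}n^{-\beta/(\beta+d)}.\tag{2.1}$$

**REMARK 2.1.** Continuity fails for at most countably many $H$. When $d=1$, with the absolute value as norm, (2.1) holds for every $H>H_0=\Gamma(\beta+2)/\Gamma(\sigma+1)$, and $v(H)=(H_0/H)^{1/(\beta+1)}$.

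To see this, let $S$ be the set where $f,f',\dots,f^{(r)}$ all vanish. Other zeros are isolated, so $|S|=|\{f=0\}|$. If $S$ is nonempty, then $f(x)\le H\,\mathrm{dist}(x,S)^\beta\,\Gamma(\sigma+1)/\Gamma(\beta+1)$. Integration over the components of $\Omega\setminus S$ gives $1\le(H/H_0)|\{f>0\}|^{\beta+1}$. A multiple of $(x-x_0)_+^\beta$ gives equality.

**2.2. Comparison with local estimators.** Put $R=1$; a different $R$ will be used in Section 3. For an integer $A\ge1$, let $\mathcal T_A$ consist of all estimators
$$\tilde f(x)=\tau\big(\lfloor Ax/R\rfloor,\ \{X_i-x:|X_i-x|\le Ah\}\big),$$
where $\tau\ge0$ is any measurable function and the integer part is taken coordinatewise. The rule may depend on $n$ and $f$, and need not be linear or continuous.

**THEOREM 2.2.** *For all $d$, $\beta$ and $H$, and each fixed $A$,*
$$\sup_{f\in\mathcal F}\Big\{EL(f,\hat f)-\inf_{\tilde f\in\mathcal T_A}EL(f,\tilde f)\Big\}\le o(tR^d).\tag{2.2}$$

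**2.3. Proofs.** The upper bound has two steps. In each zone, (1.6) nearly achieves the Bayes risk for the empirical distribution of the pieces of $f$ (Lemma 2.9). Pieces drawn independently from any such distribution can be joined into a stationary field, so this Bayes risk is bounded in terms of $\Psi$ (Lemma 2.7). The difficulty in the second step is that large pieces cannot be joined without increasing the seminorm.

We take $s=r+1$ throughout, and write $D$ for the dimension of the polynomials of degree at most $r$. The *risk* of an intensity estimate $\hat\lambda$ on a set $Q$ is $E\int_Q\ell(\lambda,\hat\lambda)$.

Let $\mathcal K$ be the set of functions on the unit cube with $[\lambda]\le1$ and $|\lambda|\le1$. Each is within $C$ of its Taylor polynomial of degree $r$, whose coefficients are therefore bounded. By the Arzelà–Ascoli theorem, $\mathcal K$ is compact in $C^r$.

**LEMMA 2.3.** *Let $\lambda$ be admissible on a cube $Q$ of side $B$, with maximum $y$. Put $e(\lambda)=\inf_{p\in\mathcal C}\int_Q\ell(\lambda,p)$.*

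(i) *For $0<\delta\le1$ there is $c(\delta)>0$ such that $y\ge\delta B^\beta$ implies $|\{\lambda\ge y/2\}|\ge c(\delta)B^d$.*

(ii) *We have $e(\lambda)\le CB^{\beta+d}$. For fixed $B$, $e(\lambda)\to0$ uniformly as $y\to\infty$.*

PROOF. When rescaled to the unit cube, $\delta\lambda/y$ belongs to $\mathcal K$ and has maximum $\delta$. Equicontinuity gives (i).

Adding a constant to a Taylor polynomial gives $p$ with $\lambda\le p\le\lambda+CB^\beta$. By (1.1), $\ell(\lambda,p)\le\min(CB^\beta,C^2B^{2\beta}/p)$. Polynomials of degree at most $r$ with supremum norm one form a compact set, and each vanishes only on a null set. Since $\max p\ge y$, it follows that $|\{p\le y^{1/2}\}|\to0$ uniformly as $y\to\infty$. This proves (ii). □

Let $\eta$ be the reciprocal of an integer exceeding 4. Fix a smooth $\chi$ with $0\le\chi\le1$, supported in $[\eta/2,1-\eta/2]^d$ and equal to one on $[\eta,1-\eta]^d$. Let $\chi_Q$ be its copy on a cube $Q$. The copy of $[\eta,1-\eta]^d$ is called the *core* of $Q$.

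**LEMMA 2.4.** *There is $\delta=\delta(\eta)\in(0,1]$ with the following property. Take cubes $Q$ of common side $B$ with disjoint interiors, and admissible functions $\lambda_Q\le\delta B^\beta$ on them. Then $(1-\eta)\sum\chi_Q\lambda_Q$ is admissible on $\mathbb R^d$. If the $\lambda_Q$ are restrictions of one admissible $\lambda$, then $(1-\eta)(1-\sum\chi_Q)\lambda$ is also admissible.*

PROOF. By scaling, take $B=1$. Here $C$ may depend on $\eta$. Compactness of $\mathcal K$ shows that all derivatives of $\lambda_Q$ of order at most $r$ are bounded by some $\omega(\delta)$, with $\omega(\delta)\to0$ as $\delta\to0$.

Let $F=\sum\chi_Q\lambda_Q$. If $x$ and $y$ lie in one cube, Leibniz's rule gives
$$\|D^rF(x)-D^rF(y)\|\le\chi_Q(x)|x-y|^\sigma+C\omega|x-y|\le(1+C\omega)|x-y|^\sigma.$$
If $x\in\operatorname{supp}\chi_Q$ and $y\notin Q$, then $|x-y|\ge\eta/2$, while $\|D^rF\|\le C\omega$ everywhere. If neither point lies in a support, the difference is zero. Hence $[F]\le1+C\omega$.

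The same three cases, with $1-\chi_Q$ in the first, give $[\lambda-F]\le1+C\omega$. Now choose $\delta$ so that $(1-\eta)(1+C\omega)\le1$. □

**LEMMA 2.5.** *The estimate (1.7) satisfies $\int_Q\tilde\lambda=|\xi|+D$ and $\tilde\lambda\ge1/|Q|$, where $|\xi|$ is the number of points. If $\xi$ is Poisson with bounded intensity $\lambda$, its risk is at most $e(\lambda)+D$.*

PROOF. On $\mathcal C$ the functional $\int_Qp$ is the $L^1$ norm, so $0<I(\xi)<\infty$. Replacing $\int_Qp$ by $u\int_Qp$ in (1.7) multiplies $I(\xi)$ by $u^{-|\xi|-D}$. Differentiation at $u=1$ gives the first assertion.

Fix $p_0\in\mathcal C$. For $u\ge0$ we have $\mathcal C+up_0\subset\mathcal C$, and so
$$\int_{\mathcal C}\exp\Big\{-\int_Q(p+up_0)\Big\}\prod_{y\in\xi}(p+up_0)(y)\,dp\le I(\xi).$$
Equality holds at $u=0$, so the right derivative there is nonpositive. That is,
$$\sum_{y\in\xi}\frac{p_0(y)}{\tilde\lambda(y;\xi-y)}\le\int_Qp_0.\tag{2.3}$$
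Applying (2.3) to $\xi+x$ with $p_0=1$ gives the second assertion.

Mecke's formula [13] states that $E\sum_{y\in\xi}F(y,\xi-y)=E\int F(x,\xi)\lambda(x)\,dx$ for measurable $F\ge0$. Hence (2.3) yields $E\int\lambda p_0/\tilde\lambda\le\int p_0$. Since $\log u\le u-1$,
$$\ell(\lambda,\tilde\lambda)\le\ell(\lambda,p_0)+(\lambda p_0/\tilde\lambda-p_0)+(\tilde\lambda-\lambda).$$
Integrate, take expectations and minimise over $p_0$. □

Let $N_u$ be a Poisson process with intensity $u\lambda$. Applying (1.7) to $N_u$ and dividing by $u$ estimates $\lambda$ with risk at most $e(\lambda)+D/u$. Doing this separately on unit cubes gives, for admissible $\lambda$ and $u\ge\frac12$,
$$\text{risk}\le C\quad\text{on each unit cube}.\tag{2.4}$$

We can now verify (1.5). The upper bounds follow from (1.2), using (2.4) or the constant estimate $a$. For positivity, put a small smooth bump in each unit cube independently with probability $\frac12$, and shift the lattice uniformly. Even when the shift is known, a cube without points leaves the presence of its bump uncertain.

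For a finitely supported prior $\pi$ on admissible functions on a cube $Q$, define the Bayes risk
$$\rho_u(\pi)=E\int_Q\ell\{\lambda,E(\lambda\mid N_u)\}.$$
By (1.2) and thinning, it is concave in $\pi$ and nonincreasing in $u$.

**LEMMA 2.6.** *If $\pi=\sum_{i=1}^3\gamma_i\pi_i$ is a mixture of three such priors, then*
$$\rho_1(\pi)\le\sum\gamma_i\rho_{1-\eta}(\pi_i)+\eta^{-1}\log3.\tag{2.5}$$

PROOF. Let points arrive in $Q$ at rate $\lambda$, and let $N_u$ consist of the arrivals up to time $u$. Put
$$P_u(\lambda)=\exp\Big(-u\int\lambda\Big)\prod_{x\in N_u}\lambda(x),\qquad P_u(\pi)=\int P_u(\lambda')\,\pi(d\lambda'),$$
and $\lambda_u^*=E(\lambda\mid N_u)$. Between arrivals, $\log P_u(\pi)$ has derivative $-\int\lambda_u^*$. At an arrival at $x$ it jumps by $\log\lambda_{u-}^*(x)$. Taking expectations,
$$E\log\{P_1(\lambda)/P_1(\pi)\}=\int_0^1\rho_u(\pi)\,du.\tag{2.6}$$
Apply (2.6) also to each $\pi_i$. Since $P_1(\pi)\ge\gamma_iP_1(\pi_i)$,
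$$\int_0^1\Big\{\rho_u(\pi)-\sum\gamma_i\rho_u(\pi_i)\Big\}du\le-\sum\gamma_i\log\gamma_i\le\log3.$$
The integrand is nonnegative. Restrict the integral to $[1-\eta,1]$ and use monotonicity in $u$. □

**LEMMA 2.7.** *Given $\varepsilon>0$, there is an integer $B_0$ such that*
$$\rho_1(\pi)\le B^d\{\Psi(a)+\varepsilon\}$$
*whenever $B$ is a multiple of $B_0$, $0<a\le\infty$, and $\pi$ is a finitely supported prior on admissible functions $\lambda\le a$ on $[0,B]^d$.*

PROOF. Take $\delta=\delta(\eta)$ from Lemma 2.4 and $c=c(\delta)$ from Lemma 2.3. Put $B_1=\eta^{-2}$. Given $B_j$, choose $y_j>\delta B_j^\beta$ such that $e(\lambda)\le1$ on any cube of side $B_j$ where $\max\lambda>y_j$. Then choose a multiple $B_{j+1}$ of $B_j$ with $\delta B_{j+1}^\beta\ge2y_j$. Put $j_0=\lceil1/(c\eta)\rceil$ and $B_0=B_{j_0}$.

*Choice of scale.* Cut $[0,B]^d$ into cubes of side $B_j$. Call such a cube *low* if $\max\lambda\le\delta B_j^\beta$ on it, *high* if $\max\lambda>y_j$, and *intermediate* otherwise.

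By Lemma 2.3(i), $\lambda$ takes values in $(\delta B_j^\beta/2,y_j]$ on at least a fraction $c$ of each intermediate cube. These intervals are disjoint for different $j$. So the volume of the intermediate cubes, summed over $j\le j_0$, is at most $B^d/c$. For some $j$, their expected volume under $\pi$ is therefore at most $\eta B^d$. Fix this $j$.

The Bayes risk on $[0,B]^d$ is at most the sum of the Bayes risks on the cubes of side $B_j$, each using only its own points. On each cube apply Lemma 2.6, conditioning the prior on the three types. Given that the cube is high, $\rho_{1-\eta}\le1+2D$ by Lemma 2.5. Given that it is intermediate, $\rho_{1-\eta}\le CB_j^d$ by (2.4).

*Low cubes.* Let $\pi'$ be the prior given that the cube is low. Tile $\mathbb R^d$ by cubes $Q$ of side $B_j$, and draw $\lambda_Q$ independently from $\pi'$. Let $\Lambda$ be $(1-\eta)\sum\chi_Q\lambda_Q$, shifted by an independent uniform vector in $[0,B_j]^d$. This field is stationary and bounded, does not exceed $a$, and is admissible by Lemma 2.4.

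Its Poisson process can be obtained by thinning processes with intensities $(1-\eta)\lambda_Q$. Revealing these processes and the shift can only reduce Bayes risk. On a core the quantity to be estimated is then $(1-\eta)\lambda_Q$. The rest of $Q$ consists of at most $2d\eta B_j^d$ unit cubes, so by (2.4) it contributes at most $C\eta B_j^d$ to $\rho_{1-\eta}(\pi')$. Therefore
$$\Psi(a)\ge\psi(\Lambda)\ge(1-\eta)B_j^{-d}\{\rho_{1-\eta}(\pi')-C\eta B_j^d\}.$$
By (1.5), $\rho_{1-\eta}(\pi')\le B_j^d\{\Psi(a)+C\eta\}$.

Finally, $1+2D+\eta^{-1}\log3\le C\eta B_j^d$. Summing over cubes gives $\rho_1(\pi)\le B^d\{\Psi(a)+C\eta\}$, with $C$ independent of $\eta$. □

The next two lemmas concern one zone with $b=M^d$ blocks, observed through a Poisson process with intensity $\lambda$. A *pattern rule* assigns to each cell a positive value depending only on its index $j$ and the pattern of its block.

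**LEMMA 2.8.** *Count loss only on blocks with at most $T$ points. For any bounded $\lambda$, the risk of (1.6) exceeds that of any pattern rule by at most $C_{k,T}\,b^{3/4}$.*

PROOF. Let $\nu_Q$ be the pattern of block $Q$, and $\mu_{Qj}$ the mean count in its $j$th cell. Fix $j$ and a pattern $\nu$ with at most $T$ points, and put
$$S=\sum_Q\mu_{Qj}\mathbf 1(\nu_Q=\nu),\qquad Y=(\nu_j+1)\{\Phi(\nu+e_j)+1\}.$$
Suppose mass $z$ is assigned to the $j$th cell of every block with pattern $\nu$. The loss on these cells is $\ell\{S,z\Phi(\nu)\}$ plus a term free of $z$. Hence the excess loss of (1.6) on them is at most $\ell(S,Y)$.

The Poisson identity $\mu_{Qj}P(\nu_Q=\nu)=(\nu_j+1)P(\nu_Q=\nu+e_j)$ gives $EY-ES=\nu_j+1$. Using it twice, with independence of the blocks, gives $\operatorname{var}S\le(T+2)^2b$. Also $\operatorname{var}Y\le(T+1)^2b$. Thus $E(S-Y)^2\le9(T+2)^2b$.

We have $\ell(1+u,1)\le|u|^{3/2}$. For $|u|\le1$ this follows from (1.1), and for $u\ge0$ by integrating $\log(1+u)\le u^{1/2}$. As $Y\ge1$,
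$$E\ell(S,Y)\le E|S-Y|^{3/2}\le\{9(T+2)^2b\}^{3/4}.$$
Sum over the finitely many pairs $(\nu,j)$. □

**LEMMA 2.9.** *For each integer $B\ge1$ there are $T$, $k$ and $a_B<\infty$ with the following property. Let the blocks have side $B$, and let $\lambda$ be admissible. Call a block* sparse *if $\lambda\le a_B$ on it. Let $b_0$ be the number of sparse blocks, and $\pi$ the empirical distribution of the restrictions of $\lambda$ to them, translated to $[0,B]^d$. Then the risk of (1.6)–(1.7) on the zone is at most*
$$b_0\rho_1(\pi)+(D+3)b+C_Bb^{3/4},$$
*where the first term is zero if $b_0=0$.*

PROOF. *Choice of $T$.* Take $y_0\ge1$ such that $e(\lambda)\le1$ on blocks with maximum above $y_0$. On those blocks (1.7) has risk at most $D+1$.

On any other block, Lemma 2.5 bounds the loss of (1.7) by $B^dy_0\log(y_0B^d)+|\xi|+D$, and $|\xi|$ is Poisson with mean at most $y_0B^d$. For large $T$, the expectation of this bound on the event $|\xi|>T$ is at most one. So blocks with more than $T$ points contribute at most $(D+1)b$ in all.

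*Choice of $a_B$.* We shall construct a pattern rule with values in $[B^{-d},a_B+1]$. On a block with maximum $y>a_B\ge B^\beta$, its loss is at most $B^d\{y\log(yB^d)+y+1\}$. By Lemma 2.3(i) the mean count is at least $c(1)y/2$, so the probability of at most $T$ points decreases exponentially in $y$. Choose $a_B$ so that the product of these two bounds is at most one for all $y>a_B$. This choice does not involve $k$.

*Choice of $k$.* If $b_0=0$, use the constant rule 1. Otherwise let $\lambda'$ be the posterior mean under $\pi$, plus $B^{-d}$. On configurations impossible under $\pi$, put $\lambda'=B^{-d}$. By (1.1) the average risk of $\lambda'$ is at most $\rho_1(\pi)+1$.

Let $\bar\lambda$ be obtained by averaging $\lambda$ over each cell. By equicontinuity, $\sup|\lambda-\bar\lambda|\to0$ as $k\to\infty$, uniformly over admissible $\lambda\le a_B$. The two Poisson laws differ in total variation by at most $\int|\lambda-\bar\lambda|$. Moreover $\ell$ is bounded and uniformly continuous on $[0,a_B]\times[B^{-d},a_B+1]$. Hence the risks of $\lambda'$ at $\lambda$ and at $\bar\lambda$ differ by $o(1)$, uniformly in $\lambda$ and $\pi$.

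Average $\lambda'$ over each cell, and over uniform positions of the points given their cell counts. This produces a pattern rule $\tau$, whose risk at $\bar\lambda$ is no larger, by convexity. The counts have the same law under $\lambda$ and $\bar\lambda$, and
$$\int\ell(\lambda,\tau)-\int\ell(\bar\lambda,\tau)=\int(\lambda\log\lambda-\bar\lambda\log\bar\lambda)=o(1).$$
For large $k$, the average risk of $\tau$ over sparse blocks is thus at most $\rho_1(\pi)+2$. Apply Lemma 2.8 to $\tau$. □

We now return to the original sample, in a form that also serves Section 3. Put $\Delta=tR^d$. Let $\kappa\ge1$ be fixed and $w=\lceil\kappa R\rceil$; in the present section $\kappa=w=1$. Fix integers $J$ and $B$, take $T$ and $k$ from Lemma 2.9, and put
$$M=\lceil w/(JBh)\rceil,\qquad h_1=w/(JMB).$$
Then $M\to\infty$, $h_1\le h$ and $h_1/h\to1$. Since $(w/h)^d=ntw^d=o(n)$, these parameters are eventually at most $n$. In units of $h_1$ the blocks have side $B$, and the training intensity
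$$\lambda(u)=n_1h_1^df(h_1u)\le f(h_1u)/t$$
is admissible. Formulas (1.6) and (1.7) respect this change of scale, and
$$B^d/n_1=\{1+o(1)\}\,t\times(\text{volume of a block in the original units}).\tag{2.7}$$

Condition on the training sample. By convexity and the chain rule, $(m+1)EL(f,\hat f)$ is at most the Kullback–Leibler divergence of $f^{\otimes(m+1)}$ from the uniform mixture of the $f_\theta^{\otimes(m+1)}$. For each $\theta$ this is at most $(m+1)L(f,f_\theta)+7\log n$. The cost of (1.8) is therefore $O(n^{-1}\log^2n)=o(\Delta)$.

The event $n^*>n-m$ has probability $o(n^{-1})$. The loss on it is bounded, because Lemma 2.3(i) shows that $\mathcal F$ is uniformly bounded. Apart from this event, the training sample is a Poisson process with intensity $n_1f$.

Write $b_Z$ and $\pi_Z$ for the quantities $b_0$ and $\pi$ of Lemma 2.9 in zone $Z$. We obtain, uniformly over $\mathcal F$,
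$$EL(f,\hat f)\le n_1^{-1}\sum_Zb_Z\rho_1(\pi_Z)+C\kappa^dB^{-d}\Delta+\int_{\Omega\setminus W}\ell(f,\varphi)+o(\Delta).\tag{2.8}$$

The last lemma supplies the lower bounds. It uses only that $\Delta\to0$.

**LEMMA 2.10.** *Fix $a^*<\infty$ and a density $f_0$ with $[f_0]<H$. For each $n$, take cubes $Z\subset\Omega$ with disjoint interiors on which $f_0=0$. Suppose their common side is bounded away from zero and their total volume is $O(R^d)$. Let $0<a_Z\le a^*$. Consider the densities $f$ with $[f]\le H$, $f\le a_Zt$ on each $Z$, and $f\le f_0$ elsewhere. Their minimax expected loss is at least*
$$t\sum_Z|Z|\{\Psi(a_Z)-C\eta\}-o(\Delta).$$

PROOF. Put $n_2=n+m$, and define $h_2,t_2$ by (1.4) with $n_2$ in place of $n$. Then $t_2\le t$ and $t_2/t\to1$. Choose independent fields $\Lambda_Z\le a_Z$ with $\psi(\Lambda_Z)\ge\Psi(a_Z)-\eta$. Put
$$\zeta(x)=(1-\eta)t_2\sum_Z\chi_Z(x)\Lambda_Z(x/h_2),\qquad f=\gamma(f_0+\zeta),\qquad\gamma=\Big(1+\int\zeta\Big)^{-1}.$$

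For large $n$, Lemma 2.4 gives $[\zeta]\le H$. Also $\|D^r\zeta\|=O(h^\sigma)$ uniformly. If $x\in\operatorname{supp}\chi_Z$ and $y\notin Z$, then $|x-y|$ is bounded away from zero, so the Hölder quotient of $f_0+\zeta$ is at most $[f_0]+o(1)$. For all remaining pairs only one of $f_0$ and $\zeta$ contributes. Hence $f$ belongs to the stated class for large $n$.

Observe a Poisson process $N$ with intensity $n_2(f_0+\zeta)$. If it has at least $n$ points, select $n$ at random. They form a sample from $f$, to which we apply a given estimator $\tilde f$. Otherwise put $\tilde f=a^*t$ on the cubes; this event has probability $o(1)$.

Now $\int\zeta=O(\Delta)$, $1-\gamma=O(\Delta)$ and
$$\ell(\gamma\zeta,\tilde f)=\gamma\ell(\zeta,\tilde f)+\gamma\zeta\log\gamma+(1-\gamma)\tilde f\ge\gamma\ell(\zeta,\tilde f)-(1-\gamma)\zeta.$$
Therefore
$$\sup_fEL(f,\tilde f)\ge\{1-o(1)\}\int_{\text{cores}}E\ell\{\zeta(x),\tilde f(x)\}\,dx-o(\Delta).\tag{2.9}$$
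In units of $h_2$, the process $N$ can be generated by thinning processes with intensities $\Lambda_Z$ and adding independent points. By (1.2) and stationarity, the integrand in (2.9) is at least $(1-\eta)t_2\psi(\Lambda_Z)$ on the core of $Z$. That core has volume $(1-2\eta)^d|Z|$, and the lemma follows from (1.5). □

PROOF OF THEOREM 2.1. *Upper bound.* For large $n$, sparse blocks lie in $\{f\le2a_Bt\}$. We claim that
$$\limsup_{y\downarrow0}\ \sup_{f\in\mathcal F}|\{f\le y\}|\le1-v(H).$$
Indeed, $\mathcal F$ is compact in the uniform norm. If $f_j\to f$ uniformly and $y_j\to0$, then for each $y>0$ the set $\{f_j\le y_j\}$ eventually lies in $\{f\le y\}$. This proves the claim.

By (2.7), (2.8) and Lemma 2.7,
$$\limsup\hat l_n/t\le\{1-v(H)\}\{\Psi(\infty)+\varepsilon\}+CB^{-d}.$$
Let $B\to\infty$ through multiples of $B_0$, and then let $\varepsilon\to0$.

*Lower bound.* Take $H'<H$ and $\eta$ with $H'/(1-\eta)<H$, and let $\delta=\delta(\eta)$. Choose a density $f_1$ with $[f_1]\le H'$ and $|\{f_1>0\}|\le v(H')+\eta$.

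Cut $\Omega$ into dyadic cubes of side $z$. Retain those in which $\{f_1>0\}$ occupies a fraction less than $c(\delta)$. By Lebesgue's density theorem, their total volume is at least $1-v(H')-2\eta$ for small $z$. By Lemma 2.3(i), $f_1\le\delta H'z^\beta$ on each of them.

Lemma 2.4 shows that $(1-\sum\chi_Q)f_1$, summed over retained cubes, has seminorm at most $H'/(1-\eta)$. Its integral is at least $1-\delta H'z^\beta$. For small $z$, normalising it gives a density $f_0$ with $[f_0]<H$ which vanishes on the cores of the retained cubes.

Apply Lemma 2.10 to these cores, with $a_Z=a^*$. Then let $a^*\to\infty$, $\eta\to0$ and $H'\uparrow H$. □

PROOF OF THEOREM 2.2. Take $B>4A$ and $\tilde f\in\mathcal T_A$. Call a zone *divided* if $\lfloor Ax/R\rfloor$ is not constant on its interior. Divided zones have total volume at most $CA\kappa w^d/J$. On them we use $\rho_1(\pi_Z)\le CB^d$, which follows from (2.4).

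Consider an undivided zone, in units of $h_1$. Remove from each block a border of width $2A$. For large $n$, the estimate $\lambda'=n_1h_1^d\tilde f$ on what remains depends only on the points in that block, through a rule common to all blocks of the zone.

Replace $\lambda'$ by $\min(\lambda',a_B)+B^{-d}$. On a sparse block this increases loss by at most one, and makes it bounded. Such a block has probability $P\le a_BB^d/n_1$. The restrictions to it of the sample and of a Poisson process with intensity $n_1f$ therefore differ in total variation by at most $nP^2+2mP=o(1)$.

Complete the rule on the border by (2.4). Its average Poisson risk over the sparse blocks is at least $\rho_1(\pi_Z)$. Hence, uniformly in $f$ and $\tilde f$,
$$b_Z\rho_1(\pi_Z)\le n_1E\int_Z\ell(f,\tilde f)+b_Z\{CAB^{d-1}+1+o(1)\}.$$
Summing over zones and using (2.7) and (2.8),
$$EL(f,\hat f)\le EL(f,\tilde f)+CA\kappa^d(B^{-1}+\kappa J^{-1})\Delta+\int_{\Omega\setminus W}\ell(f,\varphi)+o(\Delta).\tag{2.10}$$
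In this section the integral is absent. Let $B,J\to\infty$. □

## 3. Densities with power or lighter tails

Now $\Omega=\mathbb R^d$, and $\mathcal F$ is the set of densities with $[f]\le H$ and $f\le g$. Here $g(x)=G(|x|)$, where $G$ is nonincreasing with values in $(0,\infty]$. Assume that, for some $\alpha>d$ and $y_0>0$,
$$G(y_0)<\infty,\qquad G(uy)\le Cu^{-\alpha}G(y)\quad(u\ge1,\ y\ge y_0).\tag{3.1}$$
Assume also that
$$\mathcal F\text{ contains a compactly supported density }f_0\text{ with }[f_0]<H.\tag{3.2}$$
Condition (3.2) holds, for example, once $G$ is multiplied by a large enough constant.

Put $R=\sup\{y:G(y)\ge t\}$, the distance at which the envelope reaches the critical level. Define $\mathcal T_A$ and $\Delta=tR^d$ with this $R$.

**3.1. Minimax loss.**

**THEOREM 3.1.** *Let $d\ge1$, $\beta>0$ and $H>0$, and assume (3.1) and (3.2). Then*
$$\hat l_n\sim l_n^*\sim t\int_{\mathbb R^d}\Psi\{g(x)/t\}\,dx.\tag{3.3}$$
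*These quantities are of exact order $tR^d$, and (2.2) holds for each fixed $A$.*

**REMARK 3.1.** For $g(x)=c|x|^{-\alpha}$, the right-hand side of (3.3) equals
$$\big(H^{d/(\beta+d)}n^{-\beta/(\beta+d)}\big)^{1-d/\alpha}\int_{\mathbb R^d}\Psi(c|v|^{-\alpha})\,dv.$$
For $g(x)=c\exp(-|x|^\gamma)$ with $\gamma>0$, dominated convergence shows that it is asymptotic to
$$\Psi(\infty)\,V_d\,H^{d/(\beta+d)}n^{-\beta/(\beta+d)}\Big(\frac{\beta\log n}{\beta+d}\Big)^{d/\gamma},$$
where $V_d$ is the volume of the unit ball. Thus exponential tails involve the same constant as compact support, while power tails involve the whole function $\Psi$.

**3.2. Kernel estimators.** Consider estimators
$$\tilde f(x)=K_*(x)+\sum_{i=1}^nK(x,X_i),\tag{3.4}$$
where $K_*$ and $K$ are nonrandom nonnegative functions, which may depend on $n$ and $\mathcal F$. These include every nonnegative kernel with any nonrandom window, fixed or varying with location.

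**THEOREM 3.2.** *Let $g(x)=c|x|^{-\alpha}$ with $\alpha>d$, and assume (3.2). There is $c_0>0$ such that, for all large $n$, every estimator (3.4) satisfies*
$$\sup_{f\in\mathcal F}EL(f,\tilde f)\ge(1+c_0)\,l_n^*.$$

**3.3. Proofs.**

PROOF OF THEOREM 3.1. Since $G>0$, we have $R\to\infty$. Condition (3.1) gives $t\le CR^{-\alpha}$, so $\Delta\to0$. It also gives
$$g(x)\le Ct(|x|/R)^{-\alpha}\qquad(|x|>R).\tag{3.5}$$
Since $g(x)\ge t$ for $|x|<R$, (1.5) shows that the right-hand side of (3.3) has exact order $\Delta$.

Members of $\mathcal F$ are uniformly bounded and uniformly $O(|x|^{-\alpha})$. Hence the loss on the event $n^*>n-m$ is again bounded, and (2.8) and (2.10) remain valid.

*The far tail.* Take $\kappa>2$ and $q=\lceil\kappa^\alpha/(tw^d)\rceil$, which is $o(n)$. Write $v=x/w$. Outside $W$ we have $|v|\ge\frac12$, and
$$g(x)\le Ct\kappa^{-\alpha}|v|^{-\alpha},\qquad\varphi(x)=\{1+o(1)\}t\kappa^{-\alpha}|v|^{-d-1}.$$
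Also $\ell(f,\varphi)\le g\log_+(g/\varphi)+\varphi$ and $t\Psi(g/t)\le g$. For large $n$, integration gives
$$\int_{\mathbb R^d\setminus W}\{\ell(f,\varphi)+t\Psi(g/t)\}\le C\kappa^{d-\alpha}\Delta.\tag{3.6}$$
Insert (3.6) in (2.10). Letting $B,J\to\infty$ and then $\kappa\to\infty$ proves (2.2).

*Variation within zones.* The function $\Psi(g/t)$ is bounded, and its upper level sets are balls. A sphere meets at most $CJ^{d-1}$ zones. Integrating over levels, we find that
$$\sum_Z|Z|\Big\{\Psi\big(\sup_Zg/t\big)-\Psi\big(\inf_Zg/t\big)\Big\}\le Cw^d/J.\tag{3.7}$$
Here zones are taken closed, so that the extrema of $g$ are attained.

*Upper bound.* The functions in the support of $\pi_Z$ do not exceed $\sup_Zg/t$. Combining Lemma 2.7 with (2.7), (2.8), (3.6) and (3.7),
$$\hat l_n\le t\int\Psi(g/t)+C\{\kappa^d(\varepsilon+B^{-d}+J^{-1})+\kappa^{d-\alpha}\}\Delta+o(\Delta).$$
Choose $\kappa$ large, then $\varepsilon$ small and $J$ large, and finally $B$ a large multiple of $B_0$.

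*Lower bound.* The side of a zone tends to infinity, so eventually at most $2^d$ zones meet the support of $f_0$. Apply Lemma 2.10 to the other zones, with $a_Z=\min(a^*,\inf_Zg/t)$. All densities in that lemma belong to $\mathcal F$. By (3.6) and (3.7),
$$l_n^*\ge t\int\Psi(g/t)-C\big[\kappa^d\{\eta+J^{-1}+\Psi(\infty)-\Psi(a^*)\}+\kappa^{d-\alpha}\big]\Delta-o(\Delta).\tag{3.8}$$
The term in square brackets can be made arbitrarily small. □

PROOF OF THEOREM 3.2. Use the prior which gave (3.8), with $a^*>2$ and $\eta$ small. When $J/\kappa$ is large, the cores of the zones with $1\le a_Z\le2$ have total volume at least a fixed multiple of $R^d$. We show that at their points, apart from a border of width $h_2$, the integrand in (2.9) exceeds its Bayes value by a fixed multiple of $t_2$. This multiple will not depend on $\eta$, $J$, $\kappa$, $a^*$ or the estimator. Adding the excess to (3.8) then proves the theorem.

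Work in units of $h_2$ and fix such a point $x$. Let $\lambda$ be the intensity of $N$, which is at most 2 near $x$. Put $\lambda^*=E\{\lambda(x)\mid N\}$, and let $Y$ be the estimate at $x$ divided by $t_2$. By (1.2), the excess in these units is $E\ell(\lambda^*,Y)$. By (1.1), it is at least $E(\lambda^*-Y\wedge3)^2/6$.

Let $Y'$ be formed like $Y$, but summing over all points of $N$. Thus $Y'=k_*+\sum_{y\in N}k(y)$, with $k_*$ and $k(\cdot)$ nonnegative and nonrandom. When $|N|\ge n$, random selection of the sample gives
$$E(Y'\wedge3-Y\wedge3\mid N)\le3(|N|-n)/|N|.$$
Since $|N|/n\to1$ in probability, it suffices to bound $E(\lambda^*-Y'\wedge3)^2$ away from zero.

*The posterior mean depends on nearby points.* The Bayes risk at $x$ equals $E\{\lambda(x)\log\lambda(x)-\lambda^*\log\lambda^*\}$, and is at least $\Psi(1)/2$. Uniform continuity of $u\log u$ on $[0,2]$ gives $E\{\lambda(x)-\lambda^*\}^2\ge c_1$ for a fixed $c_1\in(0,1]$.

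By equicontinuity, there is a cube $U$ centred at $x$, of fixed volume at most one, on which $|\lambda-\lambda(x)|\le c_1/4$. Let $\mathcal G$ be generated by the points outside $U$, and put $V=N(U)-E\{N(U)\mid\mathcal G\}$. Then $EV^2\le EN(U)^2\le6$. For bounded $\mathcal G$-measurable $Y_0$,
$$E\{V(\lambda^*-Y_0)\}=E\{V\lambda(x)\}=E\operatorname{cov}\Big\{\int_U\lambda,\ \lambda(x)\,\Big|\,\mathcal G\Big\}\ge|U|c_1/2,$$
because $E\operatorname{var}\{\lambda(x)\mid\mathcal G\}\ge c_1$. By the Cauchy–Schwarz inequality,
$$E(\lambda^*-Y_0)^2\ge c_2:=|U|^2c_1^2/24.\tag{3.9}$$

*Two cases.* Choose $\delta>0$ with $6\delta^2+18\delta\le c_2/4$, and put $S=\{y\in U:k(y)\ge\delta\}$.

Suppose $|S|<\delta$. Let $Y_0$ be $Y'\wedge3$ computed without the points in $U$. Then
$$E(Y'\wedge3-Y_0)^2\le\delta^2EN(U)^2+9P\{N(S)>0\}\le c_2/4.$$
By (3.9) and the triangle inequality, $E(\lambda^*-Y'\wedge3)^2\ge c_2/4$.

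Suppose instead that $|S|\ge\delta$. Since $E\lambda(x)^2\ge c_1$ and $\lambda(x)\le2$, we have $\lambda(x)^2\ge c_1/2$ with probability at least $c_1/8$. On that event $\lambda\ge c_1/4$ throughout $U$. Hence $N(S)\ge3/\delta$ with probability bounded away from zero. When this occurs, $Y'\wedge3=3$ and $\lambda^*\le2$, so $(\lambda^*-Y'\wedge3)^2\ge1$. □
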